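# Unavoidable Common Factors: Sharp Eigenvalue Thresholds in Generalized Canonical Correlation Analysis for Multi-view Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decomposition-based generalized canonical correlation analysis (D-GCCA) looks for a latent factor common to $K$ data views at each GCCA eigenvalue above 1. When $K\ge3$, however, the views can also be correlated through factors that each miss a view. We ask how many factors must load on all $K$ views, and how strongly, once such partially shared factors are allowed. For views of arbitrary rank, the answer is governed by two sharp thresholds. Every model with uncorrelated factors has at least as many common factors as there are eigenvalues above $K-1$, and some model has no more than there are eigenvalues above $K/2$. More precisely, the strength of the $\ell$th common factor is always at least $(\lambda_\ell-K+1)_+$, and a single model keeps it at or below $(2\lambda_\ell/K-1)_+$ for every $\ell$. We also show that, for views of rank at most $r$, the pairwise canonical correlation below which no common factor is ever needed is $1-\Theta(\min\{1,r/\log K\})$. This determines the order of a threshold left open in the theory of quantum state exclusion. Finally, the least total common strength is consistently estimable from high-dimensional data, with the signal ranks as the only nuisance parameters.

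**Keywords:** Canonical variable, factor width, multi-view data, number of factors, partially shared structure.

## 1. Introduction

Genomic and imaging studies routinely measure several types of data, or views, on one set of subjects. A source of variation that reaches every view is of special interest, because it suggests a mechanism acting at all the measured levels. An analyst who reports such a source would like to know whether the data could have arisen without it.

The usual model writes the $k$th view as
$$
\boldsymbol y_k=\boldsymbol x_k+\boldsymbol e_k=\boldsymbol c_k+\boldsymbol d_k+\boldsymbol e_k\in\mathbb R^{p_k},\qquad k=1,\dots,K. \tag{1}
$$
Here $\boldsymbol e_k$ is noise, and the low-rank signal $\boldsymbol x_k$ has a common-source part $\boldsymbol c_k$ and a distinctive-source part $\boldsymbol d_k$.

Methods for (1) differ in what they call common. JIVE (Lock et al., 2013) and AJIVE (Feng et al., 2018) use directions lying in all the signal spaces. These directions have eigenvalue $K$ in the GCCA of Carroll (1968); see Sørensen et al. (2021). Other methods also fit factors shared by subsets of the views (Klami et al., 2015; Gaynanova and Li, 2019; Kim and Jung, 2026). D-CCA (Shu et al., 2020) and its extension D-GCCA (Shu et al., 2022) extract common factors from signal spaces that are merely correlated.

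D-GCCA examines every GCCA stage whose eigenvalue exceeds 1. It treats correlation between all pairs of the $\boldsymbol d_k$ as a sign that a common factor has been left behind, and its authors measure the severity of this by the leading eigenvalue. These rules are natural for two views. With three views, however, three factors shared in pairs already make all the views correlated. Two questions follow. (i) Which GCCA stages correspond to factors that *must* be common to all views? (ii) How much pairwise correlation does it take to force such a factor?

This paper answers both questions. We consider all representations of the signals by uncorrelated factors, and minimize over those that load on every view. If $m^*$ is the least number of these and $\lambda_1\ge\lambda_2\ge\cdots$ are the GCCA eigenvalues, then
$$
\#\{\ell:\lambda_\ell>K-1\}\ \le\ m^*\ \le\ \#\{\ell:\lambda_\ell>K/2\}. \tag{2}
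$$
Neither threshold can be improved for any $K$. Both equal the D-GCCA threshold 1 when $K=2$, and both exceed it when $K\ge3$.

The closest earlier work concerns whether $m^*=0$. For single-factor views, this says that the correlation matrix has factor width at most $K-1$ (Boman et al., 2005). In general it is an instance of the semidefinite test of Kela et al. (2020) for latent causal structures. It also says that quantum states supported on the signal spaces are antidistinguishable (Caves et al., 2002; Bandyopadhyay et al., 2014). In that setting, Stratton et al. (2024, Lemma 1) proved for all ranks that $\lambda_1\le K-1$ is necessary. For rank one, Johnston et al. (2022) characterized the spectra that guarantee $m^*=0$. Johnston et al. (2023, Theorem 5.1) gave the explicit sufficient condition $\lambda_1^{1/2}\le\sum_{\ell>1}\lambda_\ell^{1/2}$, which covers $\lambda_1\le K/2$. These sufficient conditions are specific to rank one, where $m^*\le1$. We know of no earlier upper bound on $m^*$ in terms of GCCA eigenvalues for three or more views of higher rank.

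For question (ii), Johnston et al. (2023) showed in rank one that pairwise correlations of modulus at most $\{(K-2)/(2K-2)\}^{1/2}$ imply $m^*=0$. They proved this tight over $\mathbb C$ for $K\le4$ and left larger $K$ open. Johnston et al. (2026) extend the bound to other factor widths, and Senge (2026, Section 10.18.4) reports computations for five and six states.

Our results are the following.

- We bound the strength of each common factor from both sides by the corresponding GCCA eigenvalue, for all $K$ and all ranks. This gives (2). The upper bound is the main result.
- We show that both sets of bounds are attained.
- We find the order of the pairwise threshold jointly in $K$ and the rank. For fixed rank it tends to 1, whereas the earlier guarantee stays below $1/\sqrt2$.
- We estimate the least total common strength at the rate that Shu et al. (2022) obtain for their proportions of explained variance, without assuming distinct GCCA eigenvalues.

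Section 2 states the population results and Section 3 treats estimation. Section 4 applies the results to the designs of Shu et al. (2022), and Section 5 concludes. Proofs are in Appendix A.

Our notation mostly follows Shu et al. (2022). Random variables lie in $(\mathcal L_0^2,\operatorname{cov})$, the space of centered variables with finite variance. Vertical stacking is written $[\,\cdot\,;\,\cdot\,]$. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$, and a *contraction* is a matrix with spectral norm at most 1. For symmetric $W$, $\lambda_\ell(W)$ is the $\ell$th largest eigenvalue, and $W=W_+-W_-$ is the decomposition into positive and negative parts. The symbol $\preceq$ denotes the positive semidefinite order, $\dagger$ the pseudoinverse, and $t_+=\max(t,0)$.

## 2. Methodology

### 2.1 Generalized canonical correlation analysis

Let $K\ge2$. Let the $r_k\ge1$ entries of $\boldsymbol f_k$ be an orthonormal basis of $\operatorname{span}(\boldsymbol x_k^\top)$, and put
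$$
\boldsymbol f=[\boldsymbol f_1;\dots;\boldsymbol f_K],\qquad R=\operatorname{cov}(\boldsymbol f),\qquad q=\operatorname{rank}(R),\qquad \lambda_\ell=\lambda_\ell(R).
$$
The diagonal blocks of $R$ are identity matrices. The eigenvalue $\lambda_\ell\in[0,K]$ does not depend on the bases. For $\ell\le q$ it is the optimal value of the $\ell$th stage of Carroll's GCCA (Shu et al., 2022, Theorem 1). Write $L_t=\#\{\ell:\lambda_\ell>t\}$, so that D-GCCA examines $L_1$ stages.

### 2.2 Unavoidable common factors

#### 2.2.1 Source models

**Definition 1.** A *source model* is a representation
$$
\boldsymbol f=B_0\boldsymbol g_0+B_1\boldsymbol g_1+\dots+B_K\boldsymbol g_K, \tag{3}
$$
possibly on an enlarged probability space. The entries of $\boldsymbol g_0,\dots,\boldsymbol g_K$ are standardized and mutually uncorrelated, and the $k$th row block of $B_k$ is zero for $k=1,\dots,K$. The entries of $\boldsymbol g_0$ are the *common factors*, and $\Gamma=B_0B_0^\top$ is the *common covariance*. The *strengths* are $\gamma_\ell=\lambda_\ell(\Gamma)/K$.

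Thus $\boldsymbol g_k$ collects factors that miss view $k$, whether they are view-specific or partially shared. Some restriction on the correlation of the factors is essential, since otherwise the entries of $\boldsymbol f$ could themselves serve as view-specific factors.

To interpret the strengths, rotate $\boldsymbol g_0$ so that the columns of $B_0$ are orthogonal with nonincreasing norms. Then $\gamma_\ell$ is the squared multiple correlation between the $\ell$th common factor and a view, averaged over the views. Factors of zero strength can be dropped. We study
$$
m^*=\min\operatorname{rank}(\Gamma),\qquad v^*=\min\sum_\ell\gamma_\ell,
$$
with both minima taken over all source models. The next lemma shows that they depend only on $R$, and that $v^*=v^*(R)$ is the value of a semidefinite program.

**Lemma 1.** *A matrix $\Gamma\succeq0$ is the common covariance of a source model if and only if*
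$$
R-\Gamma=\Gamma_1+\dots+\Gamma_K,\quad\text{where }\Gamma_k\succeq0\text{ and the }k\text{th diagonal block of }\Gamma_k\text{ is zero}. \tag{4}
$$

#### 2.2.2 The two eigenvalue thresholds

**Theorem 1.** *For any $K\ge2$ views of any ranks:*

*(i) every source model satisfies $\gamma_\ell\ge(\lambda_\ell-K+1)_+$ for all $\ell$;*

*(ii) some source model satisfies $\gamma_\ell\le(2\lambda_\ell/K-1)_+$ for all $\ell$.*

*In particular,*
$$
L_{K-1}\le m^*\le L_{K/2},\qquad \sum_\ell(\lambda_\ell-K+1)_+\le v^*\le\sum_\ell(2\lambda_\ell/K-1)_+ . \tag{5}
$$

Part (i) is a short argument in the manner of Guttman (1954), and it quantifies the condition of Stratton et al. (2024). Part (ii) has no counterpart in classical factor analysis, where Guttman's eigenvalue count bounds the number of factors only from below. Its constraints on $\Gamma$ are not convex, so semidefinite duality does not give it directly. We combine an inequality for dual matrices with Brouwer's fixed-point theorem.

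If no eigenvalue lies in $(K/2,K-1]$, the spectrum determines $m^*$ exactly. The next theorem shows that this interval cannot be shortened.

**Theorem 2.** *Fix $K\ge2$ and $m\ge1$.*

*(i) For any $\mu_1,\dots,\mu_m\in(1,K]$, there are $K$ views whose eigenvalues above 1 are the $\mu_i$, and which have a source model with $\gamma_\ell=(\lambda_\ell-K+1)_+$ for all $\ell$.*

*(ii) For any $\mu_1,\dots,\mu_m\in(K/2,K]$, there are $K$ views whose eigenvalues above $K/2$ are the $\mu_i$, each taken twice if $K$ is odd, and for which $v^*=\sum_\ell(2\lambda_\ell/K-1)_+$. In particular $m^*>0$. If $K$ is even, then $m^*=L_{K/2}$.*

**Remark 1.** For $K=2$, the eigenvalues above 1 are $1+\rho_\ell$, where the $\rho_\ell$ are the positive canonical correlations. Both bounds in Theorem 1 then equal $\rho_\ell$. Hence $m^*=\operatorname{rank}\{\operatorname{cov}(\boldsymbol x_1,\boldsymbol x_2)\}$, the number of common factors in D-CCA. The optimal strengths are the common variances of Shu (2024).

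#### 2.2.3 Pairwise correlations

Adding views cannot increase $m^*$. Indeed, regress the new views on the factors of a source model for the old ones. An orthonormal basis of the residuals supplies further factors, and these miss every old view. By Remark 1,
$$
m^*\le\min_{j\ne k}\operatorname{rank}\{\operatorname{cov}(\boldsymbol x_j,\boldsymbol x_k)\}.
$$
So condition (O.1) of Shu et al. (2022), that some pair of views be uncorrelated, does guarantee that no common factor is needed.

That condition is far from necessary. Let $\rho_{\max}=\max_{j\ne k}\|\operatorname{cov}(\boldsymbol f_j,\boldsymbol f_k)\|_2$ be the largest canonical correlation between two views. Let $\rho^*(K,r)$ be the infimum of $\rho_{\max}$ over all collections of $K$ views of rank at most $r$ with $m^*>0$. Let $a_K$ be the expected maximum of $K$ independent standard normal variables, so that $a_K^2\sim2\log K$.

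**Theorem 3.** *For all $K\ge2$ and $r\ge1$,*
$$
\frac{r}{288r+128\log K}\ \le\ 1-\rho^*(K,r)\ \le\ 1-\rho^*(K,r)^2\ \le\ \frac{2r}{a_K^2}.
$$
*Hence $1-\rho^*(K,r)$ is within universal constant factors of $\min\{1,r/\log K\}$.*

Many views of bounded rank can therefore force a common factor only if two of them contain nearly identical variables.

**Remark 2.** Theorem 3 also applies to complex pure states. A complex line is a real plane, and the canonical correlations of two such planes equal the modulus of the overlap. A real measurement that excludes the planes becomes complex-linear after averaging with its conjugate under multiplication by $\mathrm i$. Conversely, a complex measurement that excludes real states can be replaced by its real part. The upper bound with $r=2$ and the lower bound with $r=1$ thus show that the optimal overlap threshold for antidistinguishability of $K$ pure states is $1-\Theta(1/\log K)$. In particular, the bound of Johnston et al. (2023) is not tight for large $K$.

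#### 2.2.4 Additional remarks

Computing $m^*$ includes minimum rank factor analysis as a special case. Let $\boldsymbol x_k$ be a fixed random vector in $\mathbb R^K$ with its $k$th entry deleted. A factor that misses view $k$ then loads only on entry $k$. So $m^*$ is the least rank of a positive semidefinite matrix obtained by lowering the diagonal of the covariance matrix. That problem is NP-hard (Tunçel et al., 2022), while the bounds (5) need one eigendecomposition.

The upper bound is special to factors shared by all the views. Let $K\ge3$ and $f_k=u\cos\phi_k+v\sin\phi_k$, with $u,v$ orthonormal and the $\phi_k$ distinct and small. A factor with a nonzero loading misses at most one view. Since $R$ has rank 2, every source model has two factors that each load on at least $K-1$ views. Yet $\lambda_2\le\sum_k\sin^2\phi_k$ is arbitrarily small. No count $L_t$ with $t>0$ can therefore bound the number of such factors.

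Finally, the conclusion $m^*>0$ also rules out nonlinear explanations. Suppose the views are functions of independent latent variables, each of which misses some view. The covariance decomposition of Kela et al. (2020) then gives (4) with $\Gamma=0$.

## 3. Estimation

### 3.1 Estimators

Let the columns of $F=[F_1;\dots;F_K]$ be $n$ independent copies of $\boldsymbol f$. Let $\widehat F_k\in\mathbb R^{r_k\times n}$ estimate $F_k$. For example, take $\sqrt n$ times the leading $r_k$ right singular vectors of the $k$th data matrix, as in Shu et al. (2022, Section 3.1). Put $\widehat R=\widehat F\widehat F^\top/n$, $\widehat\lambda_\ell=\lambda_\ell(\widehat R)$ and $\widehat v=v^*(\widehat R)$.

### 3.2 Asymptotic properties

**Assumption 1.** *The number $K$ and the law of $\boldsymbol f$ are fixed, and $\boldsymbol f$ has finite fourth moments. With probability tending to one, $\widehat F_k\widehat F_k^\top/n=I$ for every $k$. There are orthogonal matrices $O_k$, possibly random, and a sequence $\delta_n\to0$ with $\delta_n\ge n^{-1/2}$, such that $\|O_k\widehat F_k-F_k\|_F=O_P(\sqrt n\,\delta_n)$.*

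Under their spiked covariance assumptions and with known ranks, Shu et al. (2022, proof of Theorem 5) establish this error bound with
$$
\delta_n=n^{-1/2}+\sum_k\{\log p_k/(n\,\mathrm{SNR}_k)\}^{1/2},
$$
where $\mathrm{SNR}_k=\operatorname{tr}\operatorname{cov}(\boldsymbol x_k)/\operatorname{tr}\operatorname{cov}(\boldsymbol e_k)$.

**Theorem 4.** *Under Assumption 1,*
$$
\max_\ell|\widehat\lambda_\ell-\lambda_\ell|+|\widehat v-v^*|=O_P(\delta_n).
$$
*If moreover $K\ge3$ and no $\lambda_\ell$ lies in $(K/2,K-1]$, then $\#\{\ell:\widehat\lambda_\ell>K-1\}=m^*$ with probability tending to one.*

The matrix $R$ may be singular and may have repeated eigenvalues.

## 4. Examples

We report no new simulations. The inputs below come from Section 4 and Appendix C of Shu et al. (2022), where $K=3$ and the two thresholds are 1.5 and 2.

**Single-factor views.** Their Setup 1.1 has three variables at equal angles $\theta_z$. The proof of Theorem 2(i) gives $v^*=(2\cos\theta_z-1)_+$.

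| $\theta_z$ | 10° | 20° | 30° | 40° | 50° | 60° | 70° |
|---|---|---|---|---|---|---|---|
| D-GCCA common proportion | 0.853 | 0.702 | 0.552 | 0.409 | 0.279 | 0.167 | 0.079 |
| $v^*$ | 0.970 | 0.879 | 0.732 | 0.532 | 0.286 | 0 | 0 |

The rows measure different things, because D-GCCA lets its common and distinctive factors be correlated. The comparison shows that the common factor it reports at 60° and 70° is not forced. More generally, take $K\ge3$ variables with equal correlations $(K-2)/(K-1)$. Then $m^*=0$, while Theorem 2 of Shu et al. (2022) gives the common proportion $(K-2)^2/\{K(K-1)\}$, which tends to 1.

**Multi-factor views.** Their Setup 2.1 has the eigenvalues $3,\ 2.8,\ 2.25,\ 1.5$ above 1, so D-GCCA examines four stages. Taking these values as exact, Theorem 1 gives $m^*=3$ and $2.05\le v^*\le2.37$.

**Remaining common variation.** Their Table 1 reports the average estimated leading GCCA eigenvalue of the distinctive parts. Theorem 1 gives this diagnostic a scale. For D-GCCA the value is 1.10 in Setup 1.1, where no further common factor is needed. It is 2.13 in Setup 2.1, and a population value of that size forces a further common factor of strength at least 0.13.

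## 5. Conclusion

For three or more views, the rule "eigenvalue above 1" splits into two rules. Each eigenvalue above $K-1$ requires a factor common to all views, and eigenvalues at or below $K/2$ require none. In between, an eigenvalue of any given size may or may not require one.

The model attaining $v^*$ can be computed by semidefinite programming. Our proof that $L_{K/2}$ common factors suffice is an existence proof, and we do not know whether such a model can be found in polynomial time.

## Appendix A. Theoretical Proofs

We use two standard facts. First, if $BB^\top\preceq AA^\top$, then $B=AG$ for some contraction $G$ (Douglas, 1966). Second, inversion is order-reversing and operator convex on positive definite matrices.

**Proof of Lemma 1.** A source model gives (4) with $\Gamma_k=B_kB_k^\top$.

Conversely, factor $\Gamma=B_0B_0^\top$ and $\Gamma_k=B_kB_k^\top$. The $k$th row block of $B_k$ vanishes, and $B=(B_0,\dots,B_K)$ satisfies $BB^\top=R$. Take $\boldsymbol\xi$ uncorrelated with $\boldsymbol f$, with identity covariance, and set $\boldsymbol g=B^\dagger\boldsymbol f+(I-B^\dagger B)\boldsymbol\xi$. Then $\operatorname{cov}(\boldsymbol g)=I$. Also $B\boldsymbol g=\boldsymbol f$, because $\boldsymbol f$ lies in the range of $R$ almost surely. ∎

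For Theorems 1 and 3, write $R=AA^\top$, where $A=[A_1;\dots;A_K]$ has $q$ columns. Since $A_kA_k^\top=I$, the matrix $P_k=A_k^\top A_k$ is an orthogonal projection of rank $r_k$ in $\mathbb R^q$. Put
$$
Q_k=I-P_k,\qquad \bar P=\frac1K\sum_kP_k=\frac1KA^\top A .
$$
Then $\bar P$ is positive definite, with eigenvalues $\lambda_1/K,\dots,\lambda_q/K$. In the space of symmetric $q\times q$ matrices, define
$$
\mathcal C=\Big\{\sum_kM_k:\ M_k\succeq0,\ M_kP_k=0\Big\},\qquad
\mathcal W=\{W:\ Q_kWQ_k\preceq0\text{ for all }k\}.
$$
The convex cone $\mathcal C$ is closed, since a bounded sum of positive semidefinite matrices has bounded summands. Its polar cone is $\mathcal W$. This is the duality used for state exclusion by Bandyopadhyay et al. (2014). Taking $\Gamma_k=AM_kA^\top$ in Lemma 1 shows that
$$
M\succeq0\ \text{ and }\ I-M\in\mathcal C\quad\Longrightarrow\quad AMA^\top\text{ is a common covariance}. \tag{6}
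$$

**Lemma 2.** *Let $W\in\mathcal W$ have $W_+\ne0$. Write $W_+=U\Sigma U^\top$ with $U^\top U=I$ and $\Sigma\succ0$.*

*(i) For each $k$ there is a contraction $H_k$ such that, with $Z_k=W_-^{1/2}H_kU\Sigma^{-1/2}$, the columns of $U-Z_k$ lie in the range of $P_k$. Moreover $U^\top Z_k=0$.*

*(ii) $\operatorname{tr}\{\Sigma(U^\top\bar PU)^{-1}\}\le\operatorname{tr}W_++\operatorname{tr}W_-$.*

**Proof.** (i) We have $Q_kW_+Q_k\preceq Q_kW_-Q_k$. Hence $Q_kW_+^{1/2}=Q_kW_-^{1/2}H_k$ for a contraction $H_k$. Multiplying on the right by $U\Sigma^{-1/2}$ gives $Q_kU=Q_kZ_k$. The last claim follows from $U^\top W_-^{1/2}=0$.

(ii) Let $V_k=U-Z_k$, so that $U^\top V_k=I$ and $V_k^\top V_k=I+Z_k^\top Z_k$. By (i), $P_k$ dominates the projection $V_k(V_k^\top V_k)^{-1}V_k^\top$. Therefore $U^\top P_kU\succeq(I+Z_k^\top Z_k)^{-1}$. Averaging over $k$ and using the properties of inversion gives
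$$
(U^\top\bar PU)^{-1}\preceq I+\frac1K\sum_kZ_k^\top Z_k .
$$
Now multiply by $\Sigma$ and take traces, using $\operatorname{tr}(\Sigma Z_k^\top Z_k)=\|W_-^{1/2}H_kU\|_F^2\le\operatorname{tr}W_-$. ∎

**Proof of Theorem 1(i).** Let $\mathcal D(S)$ denote the block-diagonal part of $S$. If $S\succeq0$ has at most $s$ nonzero diagonal blocks, then $S\preceq s\,\mathcal D(S)$. To see this, split a vector into its blocks as $v=\sum_kv_k$. At most $s$ of the vectors $S^{1/2}v_k$ are nonzero, so $\|S^{1/2}v\|_2^2\le s\sum_k\|S^{1/2}v_k\|_2^2$.

Apply this to each $\Gamma_k$ in (4) with $s=K-1$, and then to $\Gamma$ with $s=K$:
$$
R-\Gamma\preceq(K-1)\{I-\mathcal D(\Gamma)\}\preceq(K-1)(I-\Gamma/K).
$$
Rearranging gives $\Gamma/K\succeq R-(K-1)I$. The claim follows from monotonicity of eigenvalues and $\Gamma\succeq0$. ∎

**Proof of Theorem 1(ii).** We parametrize candidates for $\Gamma$ by contractions and find a fixed point. Fan (1963) used a fixed point among contractions in a similar spirit, to obtain invariant subspaces for an indefinite inner product.

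*Step 1: the candidates.* Let $J=2\bar P-I$, and let $\mathcal B$ be the compact convex set of $q\times q$ contractions. For $T\in\mathcal B$, define
$$
M(T)=\bar P^{-1/2}\,TJ_+T^\top\,\bar P^{-1/2}\succeq0 .
$$
The matrix $K^{-1/2}A\bar P^{-1/2}$ has orthonormal columns. So for $\ell\le q$,
$$
\lambda_\ell\{AM(T)A^\top\}/K=\lambda_\ell(TJ_+T^\top)\le\lambda_\ell(J_+)=(2\lambda_\ell/K-1)_+ ,
$$
and the remaining eigenvalues vanish. By (6), it suffices to find $T\in\mathcal B$ with $I-M(T)\in\mathcal C$.

*Step 2: a continuous choice of candidate for each dual matrix.* Fix $\varepsilon>0$ and let $\vartheta(t)=\min(1,t_+/\varepsilon)$. For $W\in\mathcal W$, define
$$
\Theta=\vartheta(W),\qquad S=\Theta\bar P\Theta+\tfrac12(I-\Theta^2),\qquad T_\varepsilon(W)=\bar P^{1/2}\Theta S^{-1/2}\Theta .
$$
Since $S\succeq\min(\lambda_q/K,1/2)\,I$, the map $T_\varepsilon$ is continuous. Since $\Theta\bar P\Theta\preceq S$ and $\|\Theta\|_2\le1$, it takes values in $\mathcal B$. We claim that
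$$
\operatorname{tr}\{W\,M(T_\varepsilon(W))\}\ge\operatorname{tr}W-2q\varepsilon\qquad\text{for all }W\in\mathcal W. \tag{7}
$$

If $W_+=0$, the left side is zero and (7) is clear. Otherwise, write $M=M(T_\varepsilon(W))$. From $J_+\succeq J$ and $\Theta J\Theta=2S-I$ we get
$$
M=\Theta S^{-1/2}(\Theta J_+\Theta)S^{-1/2}\Theta\ \succeq\ 2\Theta^2-\Theta S^{-1}\Theta .
$$
Because $W_-\Theta=0$, it follows that
$$
\operatorname{tr}(WM)=\operatorname{tr}(W_+M)\ge2\operatorname{tr}(W_+\Theta^2)-\operatorname{tr}(W_+\Theta S^{-1}\Theta). \tag{8}
$$
The first term on the right is at least $2\operatorname{tr}W_+-2q\varepsilon$, since $t\{1-\vartheta(t)^2\}\le\varepsilon$ for $t\ge0$.

For the second term, take $U$ and $\Sigma$ from Lemma 2. Then $\Theta=U\Theta_0U^\top$ with $\Theta_0=\vartheta(\Sigma)\succ0$. The symmetric matrix $S$ leaves the range of $U$ invariant, and $U^\top SU\succeq\Theta_0(U^\top\bar PU)\Theta_0$. Hence, by Lemma 2(ii),
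$$
\operatorname{tr}(W_+\Theta S^{-1}\Theta)=\operatorname{tr}\{\Sigma\,\Theta_0(U^\top SU)^{-1}\Theta_0\}
\le\operatorname{tr}\{\Sigma(U^\top\bar PU)^{-1}\}\le\operatorname{tr}W_++\operatorname{tr}W_- .
$$
Substituting both bounds into (8) proves (7).

*Step 3: the fixed point.* Let $\pi$ be the nearest-point projection onto $\mathcal W$ in the Frobenius norm. It is continuous. Since $\mathcal C$ and $\mathcal W$ are mutually polar closed convex cones, every symmetric matrix $X$ satisfies
$$
\operatorname{dist}(X,\mathcal C)^2=\|\pi(X)\|_F^2=\operatorname{tr}\{\pi(X)X\}.
$$
The map $T\mapsto T_\varepsilon(\pi\{I-M(T)\})$ sends $\mathcal B$ continuously into itself. By Brouwer's theorem it has a fixed point $T$. Put $W=\pi\{I-M(T)\}$, so that $T=T_\varepsilon(W)$. By (7),
$$
\operatorname{dist}\{I-M(T),\mathcal C\}^2=\operatorname{tr}W-\operatorname{tr}\{WM(T)\}\le2q\varepsilon .
$$
As $\varepsilon$ is arbitrary, the continuous function $T\mapsto\operatorname{dist}\{I-M(T),\mathcal C\}$ has infimum zero on $\mathcal B$. The infimum is attained because $\mathcal B$ is compact. Since $\mathcal C$ is closed, this gives the $T$ required in Step 1. ∎

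The constructions in Theorems 2 and 3 use one further lemma.

**Lemma 3.** *Suppose $\boldsymbol f_k=\boldsymbol a+O_k\boldsymbol b$ for random vectors $\boldsymbol a,\boldsymbol b$ and contractions $O_k$. Let $\Delta=\operatorname{tr}\operatorname{cov}(\boldsymbol a)-\operatorname{tr}\operatorname{cov}(\boldsymbol b)$. If $\Delta>0$, then $m^*>0$. If $\sum_kO_k=0$, then $v^*\ge\Delta$.*

**Proof.** Take any source model. Extend its factors to an orthonormal basis of a finite-dimensional space containing the entries of $\boldsymbol a$ and $\boldsymbol b$. The added variables are uncorrelated with $\boldsymbol f$. So each basis element $g$ outside $\boldsymbol g_0$ is uncorrelated with some $\boldsymbol f_k$. For such $g$ we have $\operatorname{cov}(\boldsymbol a,g)=-O_k\operatorname{cov}(\boldsymbol b,g)$, and hence $\|\operatorname{cov}(\boldsymbol a,g)\|_2\le\|\operatorname{cov}(\boldsymbol b,g)\|_2$. Parseval's identity gives
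$$
\Delta=\sum_g\big\{\|\operatorname{cov}(\boldsymbol a,g)\|_2^2-\|\operatorname{cov}(\boldsymbol b,g)\|_2^2\big\}\le\|\operatorname{cov}(\boldsymbol a,\boldsymbol g_0)\|_F^2 .
$$
If $\Delta>0$, then $\boldsymbol g_0$ cannot be empty. If $\sum_kO_k=0$, then $\boldsymbol a=K^{-1}\sum_k\boldsymbol f_k$. By convexity, the right side is then at most $K^{-1}\|B_0\|_F^2=\sum_\ell\gamma_\ell$. ∎

**Proof of Theorem 2.** (i) For $\mu\in[1,K]$, let $R_\mu$ be the $K\times K$ correlation matrix with all off-diagonal entries equal to $(\mu-1)/(K-1)$. Its leading eigenvalue is $\mu$, and the others are at most 1. Let $\mathbf 1$ be the vector of ones, and let $\mathbf 1_{(k)}$ be that vector with its $k$th entry set to zero. As in Johnston et al. (2023, Example 3.3),
$$
R_{K-1}=\frac1{K-1}\sum_k\mathbf 1_{(k)}\mathbf 1_{(k)}^\top .
$$
Thus $R_{K-1}$ and $R_1=I$ satisfy (4) with $\Gamma=0$. By convexity, so does $R_\mu$ for $\mu\le K-1$.

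For $\mu>K-1$, we have $R_\mu=\gamma\mathbf 1\mathbf 1^\top+(1-\gamma)R_{K-1}$ with $\gamma=\mu-K+1$. In both cases $(\mu-K+1)_+\mathbf 1\mathbf 1^\top$ is a common covariance. Now take $m$ mutually uncorrelated vectors with covariances $R_{\mu_1},\dots,R_{\mu_m}$, and let view $k$ consist of their $k$th entries.

(ii) If $K$ is even, let $D=\operatorname{diag}(\mu_i/K)$ and $O_k=(-1)^kI_m$. If $K$ is odd, let $D=\operatorname{diag}(\mu_i/K)\otimes I_2$, and let $O_k$ rotate each of the $m$ planes by $2\pi k/K$. The odd case is a real form of qubit states on a circle of latitude; compare Heinosaari and Kerppo (2018). In both cases $O_k$ is orthogonal, commutes with $D$, and satisfies $\sum_kO_k=0$.

Take uncorrelated $\boldsymbol a$ and $\boldsymbol b$ with covariances $D$ and $I-D$, and set $\boldsymbol f_k=\boldsymbol a+O_k\boldsymbol b$. Then $\operatorname{cov}(\boldsymbol f_k)=I$. The nonzero eigenvalues of $R$ are those of $\operatorname{diag}\{KD,K(I-D)\}$, and the entries of $K(I-D)$ are below $K/2$. Lemma 3 gives
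$$
v^*\ge\operatorname{tr}(2D-I)=\sum_\ell(2\lambda_\ell/K-1)_+ ,
$$
and Theorem 1 gives equality.

If $K$ is even, every view equals view 1 or view 2. Any source model therefore restricts to a source model for those two views, with the same $\boldsymbol g_0$. Remark 1 then gives $m^*\ge\operatorname{rank}(2D-I)=m=L_{K/2}$, and (5) gives equality. ∎

**Proof of Theorem 3.** The middle inequality holds because $0\le\rho^*\le1$.

*Upper bound.* Suppose $m^*>0$. By (6), $I\notin\mathcal C$, so some $W\in\mathcal W$ has $\operatorname{tr}W>0$. In Lemma 2(i), the matrix $U-Z_k$ has full column rank. Hence $\operatorname{rank}(W_+)\le r_k\le r$.

Let $u$ be a unit eigenvector for the largest eigenvalue $\sigma$ of $W$. Then $\sigma\ge\operatorname{tr}W_+/r>\operatorname{tr}W_-/r$. Put $z_k=\sigma^{-1/2}W_-^{1/2}H_ku$. By Lemma 2(i), $u-z_k$ lies in the range of $P_k$, and $z_k\perp u$.

Let $\delta=\min_{j\ne k}\|z_j-z_k\|_2$, and let $\xi$ be standard normal in $\mathbb R^q$. The Sudakov–Fernique inequality (Vershynin, 2018, Theorem 7.2.11) says that the expected maximum of a centered Gaussian vector is monotone in the variances of its pairwise differences. Comparing $(\xi^\top z_k)_k$ with independent $N(0,\delta^2/2)$ variables gives
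$$
\frac{\delta a_K}{\sqrt2}\le E\max_k\xi^\top z_k\le\sigma^{-1/2}E\|W_-^{1/2}\xi\|_2\le(\operatorname{tr}W_-/\sigma)^{1/2}<\sqrt r .
$$

Take a pair $j,k$ attaining $\delta$. The vector $u-z_j$ lies in the range of $P_j$, has norm at least 1, and is within $\delta$ of the range of $P_k$. Thus $\|P_kP_j\|_2^2\ge1-\delta^2$. Since $\|P_kP_j\|_2=\|\operatorname{cov}(\boldsymbol f_k,\boldsymbol f_j)\|_2$, we obtain $1-\rho_{\max}^2\le2r/a_K^2$.

*Lower bound.* Let $h=\lceil141+64(\log K)/r\rceil$. Draw $O_1,\dots,O_K$ independently and uniformly from the $r\times hr$ matrices with orthonormal rows. For unit vectors $s,t\in\mathbb R^r$ and $j\ne k$, the variable $s^\top O_jO_k^\top t$ is distributed as one coordinate of a uniform unit vector in $\mathbb R^{hr}$. It exceeds $1/4$ with probability at most $e^{-hr/32}$ (Ball, 1997, Lemma 2.2).

The unit sphere of $\mathbb R^r$ has a $1/4$-net of size at most $9^r$. The spectral norm of an $r\times r$ matrix is at most twice the maximum of its bilinear form over pairs of net points (Vershynin, 2018, Sections 4.2 and 4.4). Since $K^2\,81^r e^{-hr/32}<1$, some choice of the $O_k$ has $\|O_jO_k^\top\|_2\le1/2$ for all $j\ne k$.

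Fix that choice. Take uncorrelated $\boldsymbol a$ and $\boldsymbol b$ with
$$
\operatorname{cov}(\boldsymbol a)=\frac{h+1}{h+2}I_r,\qquad\operatorname{cov}(\boldsymbol b)=\frac1{h+2}I_{hr},
$$
and set $\boldsymbol f_k=\boldsymbol a+O_k\boldsymbol b$. Then $\operatorname{cov}(\boldsymbol f_k)=I_r$. In Lemma 3, $\Delta=r/(h+2)>0$, so $m^*>0$. Finally,
$$
1-\rho_{\max}\ge\frac1{2h+4}\ge\frac r{288r+128\log K}. \qquad ∎
$$

**Proof of Theorem 4.** Let $N=\sum_kr_k$. We first show that $v^*$ is Lipschitz in the factors of $R$.

Let $A=[A_1;\dots;A_K]$ have any number of columns and satisfy $A_kA_k^\top=I_{r_k}$. Then
$$
Kv^*(AA^\top)=N-\max\big\{\|AG\|_F^2:\ G=(G_1,\dots,G_K),\ \|G\|_2\le1,\ A_kG_k=0\text{ for all }k\big\}. \tag{9}
$$
Indeed, a feasible $G$ gives (4) with $\Gamma=A(I-GG^\top)A^\top$. Conversely, in any source model $B=(B_1,\dots,B_K)$ satisfies $BB^\top\preceq AA^\top$, so $B=AG$ for a feasible $G$.

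Let $A'$ be another such matrix, with $\max_k\|A_k'-A_k\|_2\le\varepsilon$. Let $G$ be optimal for $A$, and define
$$
G_k'=(1+\sqrt K\varepsilon)^{-1}(I-A_k'^\top A_k')G_k .
$$
Since $\|A_k'G_k\|_2=\|(A_k'-A_k)G_k\|_2\le\varepsilon$, the projections change $G$ by at most $\sqrt K\varepsilon$ in spectral norm. Hence $G'$ is feasible for $A'$, and $\|G'-G\|_2\le2\sqrt K\varepsilon$. It follows that $\|A'G'-AG\|_F\le3\sqrt{NK}\varepsilon$. Both $\|AG\|_F$ and $\|A'G'\|_F$ are at most $\sqrt N$. By (9) and symmetry,
$$
|v^*(AA^\top)-v^*(A'A'^\top)|\le6N\varepsilon/\sqrt K. \tag{10}
$$

Now write $\boldsymbol f=A^\circ\boldsymbol w$, where the entries of $\boldsymbol w$ are an orthonormal basis of $\operatorname{span}(\boldsymbol f^\top)$. Let $\Xi$ be the $q\times n$ sample matrix of $\boldsymbol w$. The moment assumption gives $\Omega=\Xi\Xi^\top/n=I+O_P(n^{-1/2})$. With probability tending to one, the matrix $A=A^\circ\Omega^{-1/2}\Xi/\sqrt n$ is defined. It satisfies $AA^\top=R$ and $\|A-F/\sqrt n\|_2=O_P(n^{-1/2})$.

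Take $A_k'=O_k\widehat F_k/\sqrt n$, so that $\|A'-A\|_2=O_P(\delta_n)$. The rotations $O_k$ change neither $\widehat v$ nor the $\widehat\lambda_\ell$. The bound for $\widehat v$ follows from (10), and the bound for the eigenvalues from Weyl's inequality.

For the last claim, $K\ge3$ gives $K/2<K-1$. The gap assumption then implies that no $\lambda_\ell$ equals $K-1$. So the estimated count equals $L_{K-1}$ with probability tending to one, and $L_{K-1}=L_{K/2}=m^*$ by (5). ∎
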